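# Exact approximability of influence maximization in the reinforced user-centered model for small baseline probabilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information diffusion; Influence maximization; Hardness of approximation

## Abstract

Choosing the users from whom a content will spread most widely is a basic problem in social networks. Lagnier, Gaussier and Kawala proved that it is NP-hard in their reinforced user-centered (RUC) model, whose influence function is not submodular. We study how well it can be approximated. In this model, an exposed user diffuses with a probability that is a logistic function of a personal bias and of the social pressure. Fix a rational $L\ge 7/3$, consider the instances whose biases are all at least $-L$, and let $r>1$ solve $(r+1)\ln r=L(r-1)$. We give a deterministic algorithm with ratio $(1-e^{-2})/r$, polynomial in the size of the instance and in the time horizon. We then prove that every larger constant ratio is NP-hard to achieve, even with identical users, an acyclic network and a sufficiently large constant horizon. Lastly, we show that the standard greedy algorithm is optimal up to a factor tending to 1 as $L\to\infty$, and we obtain the same asymptotic threshold for the time-decaying model with a positive decay parameter.

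## 1. Introduction

Influence maximization asks for $\kappa$ initial diffusers, or *seeds*, that maximize the expected number of users who diffuse a content [1,2]. In the Independent Cascade and Linear Threshold models this objective is submodular, and greedy selection has a ratio arbitrarily close to $1-1/e$ [2].

The RUC model of Lagnier, Gaussier and Kawala [3] also accounts for each user's interest in the content and willingness to share it. Theorem 2 of [3] states that influence maximization is NP-hard in this model. Since submodularity fails, the greedy algorithm is used there as a heuristic. Two questions are left open:

- Does some efficient algorithm have a guaranteed ratio?
- If so, what is the best ratio that can be guaranteed?

The answers depend on a lower bound $-L$ on the users' biases. Equivalently, they depend on the *baseline probability* $p=1/(1+e^{L})$, a lower bound on the probability that an exposed user diffuses at a given step. For fixed rational $L\ge 7/3$, that is, for $p$ up to about $0.088$, we prove the following.

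(a) The ratio $\alpha(L)=(1-e^{-2})/r$, where $r>1$ and $(r+1)\ln r=L(r-1)$, can be achieved on all networks, in time polynomial in the instance and the horizon.

(b) Achieving $\alpha(L)+\varepsilon$ is NP-hard for every $\varepsilon>0$, once the horizon exceeds a constant depending on $L$ and $\varepsilon$.

(c) The standard greedy algorithm achieves $(1-e^{-2})p$, which is asymptotic to $\alpha(L)$ as $L\to\infty$.

Both factors of $\alpha(L)$ have a simple meaning. The diffusion can travel through a network at a low or a high stable level, and $r$ is the quotient of these levels. The factor is $1-e^{-2}$, rather than $1-1/e$, because the high level is hard to find only when it requires at least two seeds. An algorithm then has two chances of reaching the user concerned.

Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Sections 4 and 5 give the algorithm and the matching hardness result. Section 6 treats the standard greedy algorithm and other settings, and Section 7 concludes.

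## 2. Related work

Work on influence maximization falls into two groups. In the submodular case, the greedy analysis of Nemhauser et al. [4] applies, and Feige [5] proved that its ratio $1-1/e$ is optimal already for maximum coverage. Mossel and Roch [6] showed that threshold models with submodular local functions belong to this group.

Without submodularity, general threshold models are NP-hard to approximate within $n^{1-\varepsilon}$ [2]. Li et al. [7] proved polynomial hardness for almost submodular local functions, together with a guarantee that decays exponentially in the number of non-submodular nodes. Schoenebeck and Tao [8] proved polynomial hardness for every fixed 2-quasi-submodular local function.

These results concern random cascades. The user-centered models [3,9] apply the nonlinearity to the *expected* number of active neighbors, so the results above do not transfer. To our knowledge, no approximation ratio or inapproximability factor has been published for these models.

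Our proofs use several existing ideas. Optimizing a lower bound of the influence is the principle of the sandwich method of Lu et al. [10], also used in [7]. Greedy guarantees derived from modified inequalities on marginal gains appear in [11,12]. Our tests in Section 5 are a variant of the partition systems of Feige [5] and Barman et al. [13]. Restoring a signal by iterating a bistable map goes back to von Neumann [14], and amplified gates appear in [7,8]. What is new here is the lower model of Section 4, the inequality it satisfies without loss over time, and a reduction that matches this inequality exactly.

## 3. Notations and problem statement

### 3.1. Notations

We consider a directed graph on $n$ users and one fixed content.

- $\mathcal B(i)$ is the set of in-neighbors of user $i$, and $d(A,i)$ is the directed distance from a set $A$ to $i$.
- The *bias* of user $i$ is $b_i=\lambda_0+\lambda_1S_i+\lambda_2W_i$, where $S_i$ and $W_i$ are the thematic interest and the willingness defined in [3].
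- $\lambda=\lambda_3\ge0$ is the weight of the social pressure, and $\delta\in(0,1]$ is a fixed rational decay parameter.
- $g(z)=1/(1+e^{-z})$ is the logistic function.

For a seed set $A$, let $x_{i,0}=\rho_{i,0}=\mathbf 1[i\in A]$. The *pressure* on $i$ at time $t$ is $SP_{i,t}=\sum_{j\in\mathcal B(i)}\rho_{j,t}$, and

$$
\begin{aligned}
P_{i,t}&=\mathbf 1[SP_{i,t}>0]\;g(b_i+\lambda\, SP_{i,t}),\\
x_{i,t+1}&=x_{i,t}+(1-x_{i,t})P_{i,t},\\
\rho_{i,t+1}&=\delta\rho_{i,t}+(1-x_{i,t})P_{i,t}.
\end{aligned}\tag{1}
$$

These are Eqs. (3)–(7) of [3], and $x_{i,t}$ is the probability that $i$ has diffused by time $t$. The RUC model is the case $\delta=1$, where $\rho=x$. The general case is the decaying model DRUC. We regard all these quantities as functions of $A$.

Let $X_{i,t}$ be the set of users $v$ such that $d(\{v\},j)\le t$ for some $j\in\mathcal B(i)$.

**Property 1.**

(a) *Each of $x_{i,t}(A)$ and $\rho_{i,t}(A)$ is positive if and only if $d(A,i)\le t$. Hence $SP_{i,t}(A)>0$ if and only if $A$ meets $X_{i,t}$.*

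(b) *Both $x_{i,t}(A)$ and $\rho_{i,t}(A)$ depend only on the seeds $v$ with $d(\{v\},i)\le t$. Hence $SP_{i,t}(A)$ depends only on $A\cap X_{i,t}$.*

(c) *In RUC, $x_{i,t}$ is nondecreasing in $A$.*

(d) *If $d(A,i)\ge t\ge1$, then $x_{i,t}(A)=\rho_{i,t}(A)=P_{i,t-1}(A)$, and this value does not depend on $\delta$.*

**Proof.** Each statement follows from (1) by induction on $t$. For (c), note that $x+(1-x)P$ is nondecreasing in $x,P\in[0,1]$. For (d), we have $x_{i,t-1}=\rho_{i,t-1}=0$, and every in-neighbor of $i$ is at distance at least $t-1$ from $A$. □

### 3.2. Problem statement

An instance consists of the graph, rational numbers $b_i$ and $\lambda$, a budget $1\le\kappa\le n$, and a horizon $T\ge1$ written in unary. The goal is to maximize

$$\sigma(A)=\sum_i x_{i,T}(A)\qquad\text{subject to }|A|\le\kappa.$$

We denote the optimum by $\mathrm{OPT}$. An algorithm has ratio $\alpha$ if it always returns a feasible $A$ with $\sigma(A)\ge\alpha\,\mathrm{OPT}$.

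For a fixed rational $b$, let $\mathrm{IM}_b$ be the problem restricted to instances with $b_i\ge b$ for all $i$. The features $S_i$ and $W_i$ are bounded, so every fixed choice of model weights falls within some $\mathrm{IM}_b$.

For $L>2$, define

$$F(z)=g\big(L(2z-1)\big).$$

With $z=(1-m)/2$, the equation $F(z)=z$ becomes the Curie–Weiss equation $m=\tanh(Lm/2)$. The function $2\operatorname{artanh}(m)/m$ increases from $2$ to $\infty$ on $(0,1)$, so there is one positive solution, and it increases with $L$. Thus $F$ has exactly three fixed points $q<1/2<1-q$. We set

$$r=\frac{1-q}{q},\qquad \alpha(L)=\frac{1-e^{-2}}{r}.$$

Then $r$ increases with $L$ and satisfies

$$\ln r=L(1-2q)=L\,\frac{r-1}{r+1}.\tag{2}$$

**Theorem 1.** *Fix a rational $L\ge7/3$ and consider $\mathrm{IM}_{-L}$ in the RUC model.*

(a) *A deterministic polynomial-time algorithm has ratio $\alpha(L)$.*

(b) *For every $\varepsilon>0$ and every sufficiently large fixed $T$, it is NP-hard to achieve ratio $\alpha(L)+\varepsilon$. This holds even on acyclic graphs with $\lambda=2L/3$ and $b_i=-L$ for all $i$.*

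The two parts are proved in Sections 4 and 5.

## 4. Greedy hill climbing on a lower model

### 4.1. A criterion for the greedy algorithm

We run greedy selection on a set function $f$ that may differ from $\sigma$.

```
A ← ∅
repeat κ times
    choose v ∉ A maximizing f(A ∪ {v}) − f(A)
    A ← A ∪ {v}
return A
```

**Algorithm 1:** Greedy selection guided by $f$.

For two sets of users $A$ and $S$, define the linear operator

$$\mathcal Df=\mathcal D_{A,S}f=2f(A)+\sum_{v\in S}\big(f(A\cup\{v\})-f(A)\big).$$

**Property 2.** *Let $f$ be nondecreasing with $0\le f\le\sigma$, and let $C>0$. Suppose that $\sigma(S)\le C\,\mathcal D_{A,S}f$ for all $A$ and $S$. Then Algorithm 1 has ratio $(1-e^{-2})/(2C)$. This remains true if each step finds the best gain only up to an additive error $\xi=1/(24C\kappa^2)$.*

**Proof.** Let $S$ be optimal, let $A_j$ be the set obtained after $j$ steps, and put $G_j=\mathrm{OPT}/(2C)-f(A_j)$. At $A_j$, the gains of the members of $S$ are nonnegative and sum to at least $2G_j$. Hence

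$$G_{j+1}\le(1-2/\kappa)G_j+\xi.$$

For $\kappa\ge2$, this gives $G_\kappa\le e^{-2-2/\kappa}G_0+\kappa\xi$. The same bound holds for $\kappa=1$, since then $G_1\le\xi$. Moreover,

$$e^{-2}-e^{-2-2/\kappa}\ge\frac{2e^{-2}}{\kappa+2}\ge\frac1{12\kappa},\qquad G_0=\frac{\mathrm{OPT}}{2C}\ge\frac1{2C}.$$

Therefore $G_\kappa\le e^{-2}G_0$, and $\sigma(A_\kappa)\ge f(A_\kappa)\ge(1-e^{-2})G_0$. □

To check this criterion step by step, we need three rules for $\mathcal D$. On $[0,\infty)^2$, let

$$H(a,a')=1-(1-a)_+(1-a')_+,$$

where $z_+=\max\{z,0\}$. The function $H$ is nondecreasing, and $x_{i,t+1}=H(x_{i,t},P_{i,t})$.

**Property 3.** *Let $f$ and $f'$ be nonnegative, nondecreasing set functions.*

(a) *$\mathcal Df\ge0$; $\mathcal Df\ge f(\{v\})$ for $v\in S$; and $\mathcal Df\ge f(\{u\})+f(\{v\})$ for distinct $u,v\in S$.*

(b) *$\mathcal D\min\{c,f\}\ge\min\{c,\mathcal Df\}$ for every constant $c\ge0$.*

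(c) *$H(\theta\,\mathcal Df,\theta\,\mathcal Df')\le\theta\,\mathcal DH(f,f')$ for every $\theta\ge1$.*

**Proof.** (a) All terms in $\mathcal Df$ are nonnegative. Keeping $2f(A)$ and the term of $v$ gives at least $f(A\cup\{v\})$. Keeping the term of $u$ as well gives $f(A\cup\{u\})+f(A\cup\{v\})$.

(b) If $f(A)\ge c$, or if $f(A\cup\{v\})\ge c$ for some $v\in S$, the same argument shows that the left side is at least $c$. Otherwise it equals $\mathcal Df$.

(c) For $d,d'\ge0$, the increment $H(a+d,a'+d')-H(a,a')$ equals

$$\big[(1-a)_+-(1-a-d)_+\big](1-a')_++(1-a-d)_+\big[(1-a')_+-(1-a'-d')_+\big].$$

Each factor is nonnegative and nonincreasing in $(a,a')$, so $H$ has nonincreasing increments. Let $w=(f(A),f'(A))$, and let $d_v\ge0$ be the vector of the two gains of $v$. Since $H(0)=0$,

$$H\Big(2w+\sum_{v\in S}d_v\Big)\le H(w)+H\Big(w+\sum_{v\in S}d_v\Big)\le2H(w)+\sum_{v\in S}\big(H(w+d_v)-H(w)\big).$$

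This is the case $\theta=1$. Along any ray from the origin, $H$ is continuous with nonincreasing increments, hence concave. Thus $H(\theta w')\le\theta H(w')$ for all $w'\ge0$ and $\theta\ge1$, which gives the general case. □

### 4.2. Two parallel tangents

In the rest of this section, $L\ge7/3$ and $\delta=1$. The tangents of $F$ at $q$ and $1-q$ have the same slope $s=2Lq(1-q)$. Define

$$\psi(z)=F(z)-sz,\qquad \beta(z)=\psi\big(\min\{\max\{z,q\},1-q\}\big).$$

**Property 4.** *We have $r>4$ and $q<1/5$. The function $\beta$ is positive and nondecreasing, and for all $z,z',z''\ge0$:*

(a) $\min\{1-q,\ sz+\beta(z)\}\le F(z)$;

(b) $\psi(z)\le\frac r2\big(\beta(z')+\beta(z'')\big)$;

(c) $\psi(z)\le\frac r2\,\beta(z)$.

**Proof.** By (2), $r=4$ corresponds to $L=\frac53\ln4<\frac73$. Hence $r>4$ and $q<1/5$. Also by (2),

$$s=\frac{\ln r}{\sinh(\ln r)}<\frac8{15}\ln4<0.74.$$

Since $\psi'=2L\big(F(1-F)-q(1-q)\big)$, the function $\psi$ decreases on $[0,q]$, increases on $[q,1-q]$, and decreases afterwards. Furthermore,

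$$\psi(q)=q(1-s)>0,\qquad \psi(1-q)=(1-q)(1-s)=r\psi(q)>0.2,$$

while $\psi(0)<e^{-7/3}<0.1$. It follows that $\beta$ is nondecreasing, that $\beta\ge\psi(q)>0$, and that $\psi\le r\psi(q)$ on $[0,\infty)$. This proves (b).

If $z\le1-q$, then $\beta(z)\le\psi(z)$. If $z\ge1-q$, then $F(z)\ge1-q$. This proves (a).

If $z\ge q$, then $\psi(z)\le\beta(z)$. If $z\le q$, then $\psi(z)\le\psi(0)<\frac12\psi(1-q)=\frac r2\beta(z)$. This proves (c). □

### 4.3. The lower model

We rescale the input of user $i$ as

$$Z_{i,t}(A)=\frac{b_i+L}{2L}\,\mathbf 1[A\cap X_{i,t}\ne\emptyset]+\frac{\lambda}{2L}\sum_{j\in\mathcal B(i)}x_{j,t}(A).$$

This function is nonnegative and nondecreasing. We have $P_{i,t}(A)=F(Z_{i,t}(A))$ if $A$ meets $X_{i,t}$, and $P_{i,t}(A)=0$ otherwise.

The lower model replaces $F$ by a truncated line of slope $s$, whose intercept is set by the best *single* seed in the true model. Let $y_{i,0}(A)=\mathbf 1[i\in A]$ and

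$$
\begin{aligned}
Y_{i,t}(A)&=\frac{b_i+L}{2L}\,\mathbf 1[A\cap X_{i,t}\ne\emptyset]+\frac{\lambda}{2L}\sum_{j\in\mathcal B(i)}y_{j,t}(A),\\
B_{i,t}(A)&=\max_{v\in A\cap X_{i,t}}\beta\big(Z_{i,t}(\{v\})\big),\\
Q_{i,t}(A)&=\min\{1-q,\ sY_{i,t}(A)+B_{i,t}(A)\},\\
y_{i,t+1}(A)&=H\big(y_{i,t}(A),Q_{i,t}(A)\big),
\end{aligned}
$$

where an empty maximum is $0$. By induction, all these set functions are nonnegative and nondecreasing.

**Theorem 2.** *Consider an RUC instance of $\mathrm{IM}_{-L}$ with $L\ge7/3$. For every user $i$, every time $t$ and all sets $A,S$,*

$$y_{i,t}(A)\le x_{i,t}(A)\qquad\text{and}\qquad x_{i,t}(S)\le\frac r2\,\mathcal D_{A,S}\,y_{i,t}.$$

**Proof.** We use induction on $t$. Property 3(a) gives, for every set $X$,

$$\mathbf 1[S\cap X\ne\emptyset]\le\mathcal D\,\mathbf 1[\,\cdot\cap X\ne\emptyset].\tag{3}$$

Taking $X=\{i\}$ settles the case $t=0$. Assume both inequalities at time $t$ for all users. We omit the indices $i,t$ from $X,Z,Y,B,P,Q$.

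*First inequality.* The induction hypothesis gives $Y(A)\le Z(A)$. If $A$ misses $X$, then $Z(A)=Y(A)=B(A)=0$, so $Q(A)=P(A)=0$. Otherwise, monotonicity of $Z$ and $\beta$ gives $B(A)\le\beta(Z(A))$, and Property 4(a) yields $Q(A)\le F(Z(A))=P(A)$. Since $H$ is nondecreasing, $y_{i,t+1}(A)\le x_{i,t+1}(A)$.

*Second inequality.* We first show that

$$P(S)\le\frac r2\,\mathcal DQ.\tag{4}$$

This is clear if $S$ misses $X$, so suppose that it does not. Then $P(S)=sZ(S)+\psi(Z(S))$. The induction hypothesis, (3) and linearity give $Z(S)\le\frac r2\mathcal DY$. For the other term, there are two cases.

- If $S\cap X=\{v\}$, then $Z(S)=Z(\{v\})$ by Property 1(b). Properties 4(c) and 3(a) give $\psi(Z(S))\le\frac r2B(\{v\})\le\frac r2\mathcal DB$.
- If $S\cap X$ contains distinct users $u,v$, Properties 4(b) and 3(a) give $\psi(Z(S))\le\frac r2\big(B(\{u\})+B(\{v\})\big)\le\frac r2\mathcal DB$.

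Thus $P(S)\le\frac r2\mathcal D(sY+B)$. We also have $P(S)\le1\le\frac r2(1-q)$. Property 3(b) now gives (4).

Finally, by Property 3(c),

$$x_{i,t+1}(S)=H\big(x_{i,t}(S),P(S)\big)\le H\Big(\frac r2\mathcal Dy_{i,t},\frac r2\mathcal DQ\Big)\le\frac r2\,\mathcal Dy_{i,t+1}.\qquad\square$$

**Proof of Theorem 1(a).** Take $f=\sum_iy_{i,T}$. By Theorem 2, Property 2 applies with $C=r/2$ and gives the ratio $\alpha(L)$.

It remains to evaluate $f$ accurately enough. The sets $X_{i,t}$ are found exactly by breadth-first search, so no numerical test for zero is needed. The numbers $Z_{i,t}(\{v\})$ come from $n$ runs of the true model, and $q$ is found by bisection. Each time step of either model is then a Lipschitz map whose constant has polynomial bit length. Polynomially many bits of precision therefore achieve the error $\xi$ allowed in Property 2. □

## 5. Hardness of approximation

We use the following form of Label Cover. An instance is a regular $h$-uniform hypergraph $(V,E)$, a label set $\Sigma$, and maps $\pi_{e,v}:\Sigma\to\{1,\dots,R\}$ for $v\in e\in E$. If $v$ has label $a$, we call $\pi_{e,v}(a)$ its *color* in $e$. By [13, Proposition 3.2], for every $h\ge2$, every $\gamma>0$ and every sufficiently large fixed $R$, it is NP-hard to distinguish between two cases:

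- **Yes:** under some labeling, all the vertices of each edge have the same color in that edge.
- **No:** under every labeling, at most a fraction $\gamma$ of the edges contain two vertices of the same color.

We prove a statement more general than Theorem 1(b), which also applies to DRUC and to weights learned from data.

**Theorem 3.** *Fix rationals $b$, $\lambda>0$ and $\delta\in(0,1]$, and positive integers $N,N'$. Suppose that $\Phi(z)=g(b+N\lambda z)$ has three fixed points $z_-<z_0<z_+$ with*

$$2z_-<z_0,\qquad \frac{N'}{N}<z_0<\frac{2N'}{N}.$$

*Then, for every $\varepsilon>0$ and every sufficiently large fixed $T$, it is NP-hard to achieve ratio $(1-e^{-2})z_-/z_++\varepsilon$ on acyclic graphs in which every bias equals $b$.*

**Proof.** *Constants.* On $(0,1)$, $\Phi(z)-z$ has the sign of $b+N\lambda z-\ln\frac z{1-z}$. The derivative of this function has at most two zeros. By Rolle's theorem, its three zeros are simple and there are no others, so its successive signs are $+,-,+,-$. Since $\Phi$ is increasing and takes values in $(0,1)$, its iterates converge to $z_-$ from $[0,z_0)$ and to $z_+$ from $(z_0,\infty)$.

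Let $\eta>0$ be small enough that

$$\zeta_0:=\max\Big\{\frac{N'}N,\ 2(z_-+\eta)\Big\}<z_0<\zeta_1:=\min\Big\{\frac{2(1-\eta)N'}N,\ z_+-\eta\Big\}.$$

Call a number *low* if it is at most $z_-+\eta$, and *high* if it is at least $z_+-\eta$. We choose constants as follows:

- $\ell\ge1$ such that the iterate $\Phi^j(\zeta_0)$ is low and $\Phi^j(\zeta_1)$ is high for all $j\ge\ell$;
- a positive integer $J$ such that $g\big(b+\lambda Jg(b)\big)\ge1-\eta$;
- $h\ge3$ such that $(1-2/h)^h\ge e^{-2}-\eta$;
- $\gamma=\eta^3/h^2$, and $R$ a sufficiently large power of two.

*Tests.* Given a Label Cover instance, let $\kappa=|V|$ and call the elements of $V\times\Sigma$ *candidates*. A *test* consists of an edge $e$ together with, for each color $c$, an ordered pair $(w_{c,1},w_{c,2})$ of distinct vertices of $e$. Every edge thus has $(h(h-1))^R$ tests. A test defines $2R$ *classes* of candidates:

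$$K_{c,j}=\{(w_{c,j},a):\pi_{e,w_{c,j}}(a)=c\},\qquad 1\le c\le R,\quad j\in\{1,2\}.$$

A set $S$ of candidates *touches* the test if it meets some class. It *passes* the test if it meets both $K_{c,1}$ and $K_{c,2}$ for some $c$.

In the Yes case, the $\kappa$ candidates of a satisfying labeling pass all tests. We claim that, in the No case, any set $S$ of at most $\kappa$ candidates passes at most a fraction $2\eta$ of the tests, and touches at most a fraction $1-e^{-2}+3\eta$.

Let $n_e$ count the candidates in $S$ whose vertex lies in $e$. By regularity, the average of $n_e$ is at most $h$. So at most a fraction $\eta$ of the edges have $n_e>h/\eta$.

Call $e$ *matched* if $S$ contains $(v,a)$ and $(v',a')$, with $v\ne v'$ in $e$, such that $\pi_{e,v}(a)=\pi_{e,v'}(a')$. Label each vertex independently and uniformly from its labels in $S$, or arbitrarily if it has none. A matched edge with $n_e\le h/\eta$ then has two vertices of the same color with probability at least $(\eta/h)^2$. Such edges therefore form at most a fraction $\gamma h^2/\eta^2=\eta$. In total, at most a fraction $2\eta$ of the edges are matched.

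On an unmatched edge, no test is passed. The candidates in $S$ produce at most $n_e$ colors there, each at a single vertex. In a uniformly random test of this edge, the pairs of different colors are independent, and each avoids a given vertex with probability $1-2/h$. The test is thus touched with probability at most $1-(1-2/h)^{n_e}$. This bound is increasing and concave in $n_e$, so its average over all edges is at most $1-(1-2/h)^h\le1-e^{-2}+\eta$. Adding the matched edges proves the claim.

*Gadgets.* The network has layers $0,\dots,T$, and every link goes from one layer to the next. Layer $0$ is the set of candidates. The other nodes are divided into disjoint gadgets, with no links between gadgets. We say that a node *reads* its in-neighbors, and we call $x_{i,t}$ the *value* of a node $i$ in layer $t$.

Consider a gadget containing no seed, and let $S$ be the set of seeds in layer $0$. By Property 1(d), a node of the gadget whose in-neighbors have total value $Nz$ has value $\Phi(z)$ if $z>0$, and value $0$ if $z=0$.

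A *chain* on a set of input nodes is a sequence of at least $\ell$ blocks of $N$ nodes. Each node of the first block reads all the inputs, and each node of a later block reads the whole previous block. The last block is the *output*. By the choice of $\ell$, the output nodes are low if the inputs have total value at most $N\zeta_0$. They are high if this total is at least $N\zeta_1$.

The gadget of a test has four parts.

1. For each class, $J$ nodes of layer 1 read the class, and $N'$ nodes of layer 2 read these $J$ nodes. The nodes of layer 2 have value at least $1-\eta$ if $S$ meets the class, and value $0$ otherwise.

2. For each color, a chain of length $\ell$ is placed on the $2N'$ nodes of layer 2 that belong to its two classes. If $S$ meets both classes, the total input is at least $2(1-\eta)N'\ge N\zeta_1$, and the output is high. Otherwise the total is at most $N'\le N\zeta_0$, and the output is low.

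3. These $R$ outputs are merged along a complete binary tree. Each internal vertex is a chain of length $\ell$ on the $2N$ output nodes of its children. Two low children give a total of at most $2N(z_-+\eta)\le N\zeta_0$, hence a low output. A high child gives at least $N(z_+-\eta)\ge N\zeta_1$, hence a high output.

4. A last chain, on the output of the root, ends in layer $T$. This is possible for $T\ge2+\ell(\log_2R+2)$. By the bounds in part 3, it preserves both low and high values. We enlarge its last block to $W$ nodes, called the *audience*. The constant $W$ is chosen so that the gadget has at most $\eta W$ other nodes.

The audience is therefore high if $S$ passes the test and low otherwise. Its value is $0$ if $S$ does not touch the test.

*The gap.* We take $\lceil\kappa/\eta\rceil$ copies of the gadget of each test. The network has polynomial size. Let $U$ be the total number of audience nodes, so that $\kappa W\le\eta U$.

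In the Yes case, $\mathrm{OPT}\ge(z_+-\eta)U$.

In the No case, consider any $\kappa$ or fewer seeds, anywhere in the network. Each of the following contributes at most $\eta U$ to the influence:

- layer $0$, where only the seeds ever diffuse;
- the gadget nodes outside the audiences;
- the audiences of the at most $\kappa$ gadgets that contain a seed.

Applying the claim to the seeds in layer $0$ bounds the remaining audiences. We obtain

$$\mathrm{OPT}\le\big((1-e^{-2}+3\eta)(z_-+\eta)+5\eta\big)U.$$

As $\eta\to0$, the quotient of the two bounds tends to $(1-e^{-2})z_-/z_+$. The influence of a given set can be evaluated to any fixed additive accuracy in polynomial time, as in Section 4. For small enough $\eta$, an algorithm with the stated ratio would thus distinguish the two cases. □

**Proof of Theorem 1(b).** Apply Theorem 3 with $b=-L$, $\lambda=2L/3$, $N=3$ and $N'=1$. Then $\Phi=F$ and $(z_-,z_0,z_+)=(q,\frac12,1-q)$. The hypotheses hold because $q<1/5$, and $z_-/z_+=1/r$. □

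## 6. The standard greedy algorithm and other settings

### 6.1. Guarantees in terms of the baseline probability

Property 2 also gives a guarantee for the algorithm used in [3], and one for DRUC.

**Property 5.** *Consider $\mathrm{IM}_b$ with $b\le0$, and let $p=g(b)$.*

(a) *In RUC, Algorithm 1 with $f=\sigma$ has ratio $(1-e^{-2})p$.*

(b) *In DRUC with $\delta\in(0,1]$, the ratio $(1-e^{-2})(p-p^2/2)$ can be achieved in polynomial time.*

**Proof.** For a set $S$ and a user $i$, let $S^{(i)}=\{v\in S:d(\{v\},i)\le T\}$. By Property 1, $x_{i,T}(S)=x_{i,T}(S^{(i)})$, and $x_{i,T}(\{v\})\ge p$ for each $v\in S^{(i)}$.

(a) Property 3(a) gives $\mathcal Dx_{i,T}\ge x_{i,T}(S)$ if $|S^{(i)}|\le1$, and $\mathcal Dx_{i,T}\ge2p$ otherwise. As $2p\le1$, Property 2 applies with $C=1/(2p)$.

(b) Put $p'=2p-p^2$ and

$$f_i(A)=\max_{v\in A}\min\{p',x_{i,T}(\{v\})\}.$$

If $d(A,i)<T$, then $i$ is a seed or is under positive pressure for at least two steps, so $x_{i,T}(A)\ge p'$. If $d(A,i)\ge T$, Property 1(c,d) gives $x_{i,T}(A)\ge x_{i,T}(\{v\})$ for all $v\in A$. Hence $f_i\le x_{i,T}$.

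The two cases used in (a) give $\mathcal Df_i\ge p'x_{i,T}(S)$. Property 2 therefore applies to $f=\sum_if_i$ with $C=1/p'$. □

Now let $b=-L$ with $L\ge7/3$. By (2), $q<1/r=e^{-L}e^{2Lq}$. Since $q<1/5$, this gives $q<e^{-3L/5}$. Hence $Lq$ is bounded, and so $q=O(e^{-L})$. It follows that

$$\alpha(L)=(1-e^{-2})\,p\,\big(1+O(Le^{-L})\big).$$

Theorem 3 holds for every $\delta\in(0,1]$. Unless P = NP, both guarantees of Property 5 are thus optimal up to a factor $1+O(Le^{-L})$.

### 6.2. Nonnegative and unrestricted biases

For comparison, we record what standard arguments give at the two extremes. The second reduction adapts the one in [2].

**Property 6.** *In RUC:*

(a) *For $b\ge0$, the influence is submodular on $\mathrm{IM}_b$. Greedy selection has ratio $1-1/e$, and any larger constant ratio is NP-hard to achieve.*

(b) *If the biases and $\lambda$ are unrestricted, then for every $\varepsilon\in(0,1)$ it is NP-hard to achieve ratio $n^{-1+\varepsilon}$, already for $T=2$.*

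**Proof.** (a) The map $z\mapsto\mathbf 1[z>0]g(b_i+\lambda z)$ is nondecreasing and concave on $[0,\infty)$. The map $H$ is nondecreasing with nonincreasing increments. Both therefore preserve monotone submodularity, so induction on $t$ and [4] give the ratio. With $\lambda=0$, $T=1$, equal biases and many copies of each element, the problem encodes maximum coverage up to an arbitrarily small relative error. The hardness then follows from [5].

(b) Take a set cover instance with $m$ sets, whose union has $u$ elements, and a budget $\kappa\le m$. Link each set to its elements, and link every element to $M=(m+u)^{\lceil2/\varepsilon\rceil}$ new users. Let $\lambda=2M$. The new users have bias $-\lambda(u-\frac12)$, and all others have bias $0$.

Seeding a cover gives $x_{j,1}\ge g(2M)\ge1-\frac1{2u}$ for every element $j$. Hence $\mathrm{OPT}\ge M/2$ if a cover of size $\kappa$ exists.

Otherwise, every feasible seed set leaves some element with $x_{j,1}=0$, since a seeded element can be replaced by a set containing it. The pressure on the new users is then at most $u-1$ at times $0$ and $1$. Therefore

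$$\mathrm{OPT}\le\kappa+m+u+2Me^{-M}\le3(m+u).$$

Since $n\le2M$, the quotient $6(m+u)/M$ is less than $n^{-1+\varepsilon}$ when $m+u>12$. □

### 6.3. Illustration

Table 1 compares the optimal ratio with the guarantee proved for the standard greedy algorithm.

**Table 1.** Worst-case ratios for $\mathrm{IM}_{-L}$ in RUC (rounded).

| $L$ | $p$ | $r$ | Optimal ratio $\alpha(L)$ | Guarantee of Property 5(a) |
|---|---|---|---|---|
| $7/3$ | 0.0884 | 4.21 | 0.205 | 0.0764 |
| 3 | 0.0474 | 13.1 | 0.0658 | 0.0410 |
| 5 | 0.00669 | 138 | 0.00626 | 0.00579 |

Weights learned from data lie well inside the range covered. For RUC on the dense MemeTracker corpus, [3] reports $(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(-5.47,\,7.01,\,5.92,\,2.78)$, with $S_i\ge-0.35$ and $W_i\ge-0.5$. The smallest possible bias is then $b=-10.8835$, which gives $p\approx1.877\cdot10^{-5}$.

Take $N=8$ and $N'=3$ in Theorem 3. The signs of $\Phi(z)-z$ at $0$, $1.0005p$, $0.4$, $0.5$, $0.9999$ and $1$ are $+,-,-,+,+,-$. Hence

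$$z_-<1.0005p,\qquad 0.4<z_0<0.5,\qquad z_+>0.9999,$$

and the hypotheses hold. With these weights, the standard greedy algorithm guarantees about $1.62\cdot10^{-5}$ of the optimum, and improving this guarantee by $0.1\%$ is NP-hard. This is a worst-case statement over all networks and user features, not a statement about the MemeTracker network itself.

## 7. Conclusion

We have strengthened the NP-hardness theorem of [3] to an exact approximation threshold when the baseline probability is small. Assuming P ≠ NP:

1. For RUC with biases at least $-L$, where $L\ge7/3$ is a fixed rational and the horizon is given in unary, the best polynomial-time ratio is exactly $(1-e^{-2})/r$.
2. This ratio is attained by greedy selection on a lower model, and it cannot be improved even for identical users on acyclic networks.
3. As $L\to\infty$, the standard greedy algorithm is asymptotically optimal for RUC, and DRUC with $\delta>0$ has the same asymptotic threshold.

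We have not determined the threshold for $0<L<7/3$, where our results place it between $\alpha(7/3)>0.2$ and $1-1/e$. The exact thresholds for DRUC and for a prescribed short horizon also remain open.
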